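\documentclass[10pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\BU}{\mathbf U}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{First-order Regularity and Vanishing Viscosity for Time-inconsistent Risk-sensitive Equilibria of Diffusions}
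\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the small-noise limit of a time-inconsistent risk-sensitive control problem for diffusions in $\R^d$, in continuous time and on any finite horizon. The data are bounded, Lipschitz, and $C^{1,1}$ in the evaluation time $\tau$; the action set is compact; the noise is uncontrolled and non-degenerate. We prove that the equilibrium costs converge locally uniformly, along subsequences, to the cost $\Theta(\tau,t,x)$ of a generalized strategy in a deterministic min-max problem. The limit is differentiable at almost every point of the diagonal $\tau=t$. At those points it solves the equilibrium Isaacs equation, and no deviation of length $h$ gains more than $o(h)$. If the Isaacs Hamiltonian is convex, the last property holds at every point. The same results hold for lattice Markov chain approximations under a scaling condition. For diffusion equilibria obtained from HJB equations, the strategies also converge in measure to the minimizers of the Hamiltonian wherever it is strictly convex or strictly concave near the limit gradient.
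\end{abstract}

\section{Introduction}

A small-noise risk-sensitive control problem consists of a state equation
\begin{equation}\label{sde}
dX_s=b(s,X_s,u_s)\,ds+\sigma(s,X_s)\,dB_s,\qquad X_t=x\in\R^d,
\end{equation}
and a cost functional
\begin{equation}\label{cost}
J(\tau,t,x;u)=\cE_{t,x}\Big[\int_t^Tf_\tau(s,X_s,u_s)\,ds+g_\tau(X_T)\Big],\qquad
\cE[Y]:=\e\log\mathbb E\,e^{Y/\e}.
\end{equation}
Here $B/\sqrt\e$ is a standard $d$-dimensional Brownian motion, the actions lie in a compact metric space $\BU$, and $\tau\in[0,T]$ is the time at which the cost is evaluated. Put $a=\sigma\sigma^\top$ and
\[
H_\tau(t,x,u,p)=f_\tau(t,x,u)+b(t,x,u)\cdot p+\tfrac12|\sigma(t,x)^\top p|^2,\qquad
\cH(t,x,p)=\min_{u\in\BU}H_t(t,x,u,p).
\]
When $f$ and $g$ do not depend on $\tau$, the limit $\e\to0^+$ is classical. The optimal costs converge to the viscosity solution of the Isaacs equation $\partial_tV+\cH(t,x,DV)=0$, which is the value of a deterministic game against a disturbance \cite{FM,Ja,FS}.

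Dependence on $\tau$ makes the problem time-inconsistent. As Mei \cite{Mei} emphasizes, under the criterion \eqref{cost} even exponential discounting has this effect. One then looks for a feedback $\pi$ that no decision maker can improve by acting on a short time interval \cite{EL,Yong,BKM}. Its cost $\Theta=J(\cdot\,;\pi)$ should solve the equilibrium HJB equation
\begin{equation}\label{ehjb}
\left\{\begin{aligned}
&\partial_t\Theta+H_\tau(t,x,\pi(t,x),D\Theta)+\tfrac\e2\tr(aD^2\Theta)=0,\qquad \Theta(\tau,T,x)=g_\tau(x),\\
&\pi(t,x)\in\argmin_{u\in\BU}H_t\big(t,x,u,D\Theta(t,t,x)\big).
\end{aligned}\right.
\end{equation}
The strategy is read from the gradient on the diagonal $\tau=t$, and it enters the equation for every other $\tau$. Uniform convergence, which suffices for viscosity solutions, therefore does not by itself identify the limit. For this reason \cite{Mei} works in discrete time with countably many states, where equilibria are shown to converge along subsequences. That paper ends by asking for the corresponding theory in $\R^d$, and names the first-order regularity of the limit as the obstacle. It also proposes Markov chains as a route to numerical approximation. We take up both questions.

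Most of what is known in continuous time concerns risk-neutral costs. With non-degenerate noise, equilibria were constructed in \cite{Yong,WYZZ,LMW1}. Desmettre \cite{De} studies the convergence of discrete equilibria near a given smooth equilibrium, and Nguwi and Privault \cite{NP} treat Markov chain approximations through a maximum principle. The closest recent work is that of L\"u, Ma and Wang \cite{LMW2} on degenerate noise. They show that a continuous equilibrium need not exist, and they introduce set-valued solutions. They obtain continuous equilibria when the noise is elliptic outside a set on which the state cannot move. In our problem the ellipticity disappears everywhere in the limit, and no smooth solution is assumed.

We consider two models, each with a time grid of step $\delta=T/N$.

\smallskip
\textbf{Model (D)} is the diffusion \eqref{sde}. A control is a $\BU$-valued process that is progressively measurable for the increments of $B$ after time $t$. A strategy is a Borel map $\pi:[0,T]\times\R^d\to\BU$.

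\smallskip
\textbf{Model (M)} is the Markov decision process on $\ell\mathbb Z^d$ given at grid times by
\[
X_{s+\delta}=\big[X_s+\delta b(s,X_s,u_s)+\sigma(s,X_s)(B_{s+\delta}-B_s)\big]_\ell ,
\]
where $[\,\cdot\,]_\ell$ is rounding to the lattice. Controls are adapted and constant between grid times, strategies are functions of the grid time and the state, and the integral in \eqref{cost} is a Riemann sum.

\smallskip
Write $u\oplus_s\pi$ for the use of $u$ before time $s$ and of $\pi$ afterwards. The largest gain from a deviation of length $h$ is
\[
G^\pi(t,x,h)=J(t,t,x;\pi)-\inf_uJ(t,t,x;u\oplus_{t+h}\pi)\ge0 .
\]

\begin{definition}\label{defseq}
(1) A strategy in Model (D) is an \emph{$\e$-equilibrium} if it satisfies \eqref{ehjb} together with its cost. The differential equation is understood in the Sobolev sense.

(2) A \emph{scheme} is a sequence of models, all of type (D) or all of type (M), with $\e_n,\delta_n\to0$. For type (M) we also require
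\begin{equation}\label{scaling}
\e_n\le\delta_n,\qquad \ell_n/\delta_n\to0 .
\end{equation}

(3) Strategies $\pi_n$ in a scheme form an \emph{equilibrium sequence} if there are $\eta_n\to0$ such that $G^{\pi_n}(t,x,\delta_n)\le\eta_n\delta_n$ for all grid times $t<T$ and all states $x$.
\end{definition}

The case $\eta_n=0$ is the step-optimality of \cite{Mei}, and such sequences always exist. Any sequence of $\e_n$-equilibria with $\e_n\to0$ is also an equilibrium sequence, for sufficiently fine grids. Both facts are in Proposition \ref{exist}.

The limit problem has the dynamics
\begin{equation}\label{ode}
\dot\gamma_s=b(s,\gamma_s,\mu_s)+\sigma(s,\gamma_s)w_s,\qquad\gamma_t=x .
\end{equation}
Here $w\in L^2$ is the disturbance, and $\mu$ is a relaxed control against which $b$ and $f$ are averaged. Write $\|w\|_{t,s}^2=\int_t^s|w_r|^2dr$. Exponentially rare actions still affect \eqref{cost}, so a limit strategy has to record how rare they are. We use conditional laws in the sense of max-plus probability \cite{Pu,FKS}.

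\begin{definition}\label{deflim}
(1) A \emph{generalized strategy} is a family $R_{t,s}(x;\mu,w)\in[0,\infty]$, depending on $(\mu,w)$ only on $[t,s]$, such that
\begin{equation}\label{R}
\min_\mu R_{t,s}(x;\mu,w)=0\ \text{ for every }w,\qquad
R_{t,r}(x;\cdot)=R_{t,s}(x;\cdot)+R_{s,r}(\gamma_s;\cdot)\quad(t\le s\le r).
\end{equation}
Its cost is
\[
\Theta(\tau,t,x)=\sup_{\mu,w}\Big\{\int_t^Tf_\tau(r,\gamma_r,\mu_r)\,dr+g_\tau(\gamma_T)-\tfrac12\|w\|^2_{t,T}-R_{t,T}(x;\mu,w)\Big\}.
\]
We put $V(t,x)=\Theta(t,t,x)$ and
$P_{\tau,t,s}(x;\mu,w)=\int_t^sf_\tau(r,\gamma_r,\mu_r)\,dr+\Theta(\tau,s,\gamma_s)$.

(2) A \emph{deviation} is a non-anticipative map $\alpha$ from disturbances to measurable $\BU$-valued controls \cite{EK}. Set
\[
J^\alpha(t,x,h)=\sup_w\big\{P_{t,t,t+h}(x;\alpha[w],w)-\tfrac12\|w\|_{t,t+h}^2\big\},\qquad
G(t,x,h)=V(t,x)-\inf_\alpha J^\alpha(t,x,h).
\]
We call $R$ an \emph{equilibrium at $(t,x)$} if $\limsup_{h\downarrow0}G(t,x,h)/h\le0$.
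\end{definition}

Part (2) is the usual spike condition, required uniformly over deviations.

Our assumptions, stated in Section \ref{sec:pre}, are that the data are bounded, Lipschitz and $C^{1,1}$ in $\tau$, and that $\sigma^{-1}$ is bounded. We prove that every equilibrium sequence has a subsequence with the following properties.
\begin{itemize}
\item The costs converge locally uniformly to the cost $\Theta$ of a generalized strategy $R$, and $\Theta$ is continuous (Theorem \ref{compact}).
\item For almost every $(t,x)$, the function $\Theta$ is differentiable at $(t,t,x)$ in all its variables (Theorem \ref{regular}).
\item At each such point $R$ is an equilibrium and $\partial_t\Theta+\cH(t,x,D\Theta)=0$ (Theorem \ref{main}). If $\cH$ is convex in $p$, then $R$ is an equilibrium at every point (Theorem \ref{convex}).
\item For equilibria of Model (D) obtained from HJB equations, the strategies converge in measure to the minimizers of the Hamiltonian wherever $\cH$ is strictly convex or strictly concave near $DV$ (Theorem \ref{strategies}).
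\end{itemize}
One consequence involves neither subsequences nor generalized strategies. For $\e$-equilibria, the gain $G^\pi(\cdot,\cdot,h)$ is $o(h)$ in $L^1_{\rm loc}$, uniformly in $\e\in(0,1]$ (Corollary \ref{uniform}). We do not prove that the limit is unique, or that it is the cost of an ordinary feedback. Example \ref{layer} shows that it can differ from the cost of the pointwise limit of the strategies.

The central step is the regularity theorem. The risk-neutral theory of \cite{LMW1,LMW2} uses ellipticity to make $\partial_\tau\Theta(t,t,x)$ continuous. Here the limit is only semiconvex in $\tau$ and may have corners. The diagonal is a null set, so it could a priori consist entirely of corners. We show that a corner persists along a worst-case path with $\tau$ fixed, and hence leaves the diagonal. A Harnack inequality makes this incompatible with corners filling a part of the diagonal of positive measure.

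Section \ref{sec:pre} collects the large deviation tools and two estimates. Section \ref{sec:eq} treats equilibria with positive noise. The limit theorems are proved in Section \ref{sec:con}. Sections \ref{sec:ex} and \ref{sec:end} contain examples and open questions.

\section{Preliminary Results}\label{sec:pre}

\subsection{Large Deviation Principle}

Every large deviation principle (LDP) below has speed $1/\e_n$ and a rate function with compact level sets.

\begin{theorem}\label{ldp}
Let $Y_n$ be random variables in a Polish space.

{\rm(1)} If $(Y_n)$ is exponentially tight, then a subsequence satisfies an LDP.

{\rm(2)} If $(Y_n)$ has rate function $I$ and $F$ is continuous, then $(F(Y_n))$ has rate function $y\mapsto\min\{I(\omega):F(\omega)=y\}$.

{\rm(3)} Let $(Y_n)$ have rate function $I$, and let $\Phi_n$ be uniformly bounded Borel functions. If $\limsup\Phi_n(\omega_n)\le\Phi(\omega)$ whenever $\omega_n\to\omega$, then $\limsup\cE[\Phi_n(Y_n)]\le\sup(\Phi-I)$. If $\Phi_n(\omega_n)\to\Phi(\omega)$ whenever $\omega_n\to\omega$, then $\cE[\Phi_n(Y_n)]\to\max(\Phi-I)$.

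{\rm(4)} The processes $B$ have rate function $\frac12\int|\dot\beta|^2$.
\end{theorem}

See \cite[Lemma 4.1.23 and Theorems 4.2.1, 4.3.1, 5.2.3]{DZ}. Part (3) is Varadhan's lemma. Its proof uses only bounds on neighbourhoods, so it allows $\Phi_n$ to vary as stated.

\subsection{Preliminary Lemmas}

The following assumptions hold throughout the paper.

\smallskip
\textbf{Assumption (A).} The functions $b$ and $\sigma$ are bounded, continuous, and Lipschitz in $(t,x)$ uniformly in $u$. The matrix $\sigma$ is square and has a bounded inverse.

\smallskip
\textbf{Assumption (B).} The functions $f,g,\partial_\tau f,\partial_\tau g$, defined for all $\tau,t\in[0,T]$, are bounded, continuous, and Lipschitz in $(\tau,t,x)$ uniformly in $u$.

\smallskip
Under (A), every Borel strategy gives a unique strong solution of \eqref{sde}, which is a Markov process \cite{Ve}.

Adding $c\tau^2$ to $g_\tau$ adds $c\tau^2$ to every cost and affects none of our assertions. We choose $c$ so that the total cost along each path is convex in $\tau$. Since $\cE$ is monotone and convex, there is a constant $K$ such that
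\begin{equation}\label{cvx}
\tau\mapsto J(\tau,t,x;u)\ \text{ is convex and $K$-Lipschitz}
\end{equation}
for all models, initial pairs and controls.

Fix a scheme. In Model (M), times and states carrying an index $n$ are grid times and lattice points, and lattice functions are extended by rounding. In both models
\[
X_s=x+\int_t^sb(\underline r,X_{\underline r},u_r)\,dr+\int_t^s\sigma(\underline r,X_{\underline r})\,dB_r+e_s .
\]
In (D), $\underline r=r$ and $e=0$. In (M), $\underline r$ is the last grid time, $e$ interpolates the accumulated rounding errors linearly, and the formula defines $X$ between grid times. By \eqref{scaling}, $|\dot e|\le C\ell_n/\delta_n\to0$.

Let $\mathcal M$ be the space of measures on $[0,T]\times\BU$ whose time marginal is at most Lebesgue measure. It is compact in the weak topology. A control started at $(t,x)$ generates the random point
\[
\omega=\big(X_{\cdot\vee t},\ 1_{[t,T]}(s)\,ds\,\delta_{u_s},\ B_{\cdot\vee t}-B_t\big)\in\Omega:=C([0,T];\R^d)\times\mathcal M\times C([0,T];\R^d).
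\]
A \emph{trajectory from $(t,x)$} is the point of $\Omega$ built in the same way from a solution of \eqref{ode}, with $\int w$ in place of $B$. We identify it with $(\mu,w)$.

Trajectories with $|x|$ and $\|w\|$ bounded form a relatively compact subset of $\Omega$. For fixed $(t,x)$ and $\|w\|$ at most a given constant, the pairs $(\mu,w)$ form a compact metric space in the weak topologies, and $\gamma$ depends continuously on them. Both facts follow from the Arzel\`a--Ascoli theorem and uniqueness for \eqref{ode}. The Cauchy--Schwarz inequality gives
\begin{equation}\label{energy}
\tfrac12\|w\|_{t,s}^2\ge\frac{|\gamma_s-x|^2}{C(s-t)}-C(s-t).
\end{equation}

\begin{lemma}\label{paths}
Let $\omega_n$ be generated by arbitrary controls started at $(t_n,x_n)\to(t,x)$. Then $(\omega_n)$ is exponentially tight. The rate function $I$ of any subsequence is finite only at trajectories from $(t,x)$, and $\min_\mu I(\mu,w)=\frac12\|w\|^2_{t,T}$ for every $w$.
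\end{lemma}

\begin{proof}
For a progressively measurable matrix $\xi$, the exponential martingale inequality gives
\begin{equation}\label{mart}
\mathbb P\Big(\sup_{[r,r']}|\xi|\le\kappa,\ \sup_{s\in[r,r']}\Big|\int_r^s\xi\,dB\Big|\ge c\Big)\le2d\exp\Big(-\frac{c^2}{2d\e\kappa^2(r'-r)}\Big).
\end{equation}
Applied on the intervals of a fine partition, this bounds the moduli of continuity of $X$ and $B$ and yields exponential tightness.

Suppose $I(\gamma,\mu,\beta)<\infty$. This point is a limit of points in the supports of the laws of $\omega_n$. Hence $\gamma=x$ on $[0,t]$, and $\mu$ is a relaxed control on $[t,T]$. By Theorem \ref{ldp}(2),(4), the minimum of $I$ over its first two arguments is $\frac12\|w\|^2_{t,T}$ if $\beta=\int_t^{\cdot\vee t}w$ with $w\in L^2$, and is infinite otherwise.

It remains to check \eqref{ode}. Suppose its integral form fails by $3c>0$ at some time. Take $\kappa$ with $\kappa\|w\|_{L^1}<c$, and a deterministic $C^1$ matrix $\xi$ with $|\xi_r-\sigma(r,\gamma_r)|<\kappa$. Integration by parts shows that $\int\xi\,dB$ is a continuous function of $B$. So, if $n$ is large and $\omega_n$ lies in a small neighbourhood of $(\gamma,\mu,\beta)$, the integrand $\sigma(\underline r,X_{\underline r})-\xi_r$ is bounded by $2\kappa$ while its integral against $B$ reaches size $c$. By \eqref{mart}, $I(\gamma,\mu,\beta)\ge c^2/(8dT\kappa^2)$. Letting $\kappa\to0$ gives a contradiction.
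\end{proof}

The next estimate is a Harnack inequality that survives the limit.

\begin{lemma}\label{harnack}
There is a constant $C$ with the following property. Let $(t_n,x_n)\to(t,x)$, $(s_n,y_n)\to(s,y)$ and $r_n\to r$, where $t<s<r$. For any strategies $\pi_n$ and bounded Borel functions $\psi_n$,
\[
\cE_{s_n,y_n}[\psi_n(X_{r_n})]\le\cE_{t_n,x_n}[\psi_n(X_{r_n})]+C\Big(\frac{|x-y|^2}{s-t}+s-t\Big)+o(1).
\]
\end{lemma}

\begin{proof}
Drop the index $n$ and put $\Lambda(s,y)=\mathbb E_{s,y}e^{\psi(X_r)/\e}$.

\emph{Model (D).} For continuous $\psi$, the function $\Lambda(\e\,\cdot,\e\,\cdot)$ is a positive Sobolev solution of a linear backward parabolic equation. The bounds and ellipticity of that equation do not depend on $\e$ or $\pi$. The Krylov--Safonov inequality \cite{KS} gives a constant $C_0$ such that
\[
\Lambda(s'+\e\rho^2,y')\le C_0\Lambda(s',y'')\qquad\text{if }0<\rho\le1,\quad|y'-y''|\le\e\rho,\quad s'+2\e<r .
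\]
This compares two transition laws, so it extends to Borel $\psi$. Divide the segment from $(t,x)$ to $(s,y)$ into $\lceil\e^{-1}(|x-y|^2/(s-t)+s-t)\rceil$ equal pieces, and apply the inequality to each piece.

\emph{Model (M).} Let $\Gamma_v$ be the centred Gaussian density with covariance $v\,\mathrm{Id}$. Before rounding, one step from $[y]_\ell$ is Gaussian, with mean within $C\delta$ of $y$ and covariance comparable to $\e\delta\,\mathrm{Id}$. Since $\delta/\e\ge1$, its density lies between $e^{-C\delta/\e}\Gamma_{v}(\cdot-y)$ and $e^{C\delta/\e}\Gamma_{v'}(\cdot-y)$, where $v=\e\delta/C$ and $v'=C\e\delta$. With $k=(s-t)/\delta+1$ we obtain
\[
\Lambda(t,x)\ge e^{-Ck\delta/\e}\big(\Gamma_{kv}*\Lambda(s+\delta,\cdot)\big)(x),\qquad
\Lambda(s,y)\le e^{C\delta/\e}\big(\Gamma_{v'}*\Lambda(s+\delta,\cdot)\big)(y).
\]
For large $n$ we have $kv\ge2v'$, and then
\[
\Gamma_{v'}(\cdot-y)\le(kv/v')^{d/2}e^{|x-y|^2/(kv)}\,\Gamma_{kv}(\cdot-x).
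\]
Apply $\e\log$ and use $\e\log k\le\delta k$.
\end{proof}

\section{Time-inconsistent Equilibrium}\label{sec:eq}

\subsection{Equilibria with Positive Noise}

We first show that the objects in Definition \ref{defseq} exist. The arguments are the standard ones of \cite{Yong,Mei}.

\begin{proposition}\label{exist}
{\rm(1)} Each model has a strategy with $G^\pi(t,x,\delta)=0$ for all grid times $t<T$ and all $x$. In Model {\rm(D)} it can be chosen so that, for each grid time $\tau<T$, the function $\Theta(\tau,\cdot,\cdot)$ is a $C^{1,2}$ solution of
\begin{equation}\label{gridhjb}
\partial_t\Theta+\min_uH_\tau(t,x,u,D\Theta)+\tfrac\e2\tr(aD^2\Theta)=0\quad\text{on }[\tau,\tau+\delta)\times\R^d,
\end{equation}
and $\pi$ attains the minimum. We call such a strategy a grid equilibrium.

{\rm(2)} If $H_t(t,x,\cdot,p)$ always has a unique minimizer, then an $\e$-equilibrium exists.

{\rm(3)} Every $\e$-equilibrium satisfies $G^\pi(t,x,h)\le C_\e h^{3/2}$ for all $t,x,h$, where $C_\e$ is locally bounded in $\e>0$. Its diagonal value $V(t,x)=\Theta(t,t,x)$ is $C^{1,2}$ for $t<T$, and
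\begin{equation}\label{diag}
\partial_tV+\cH(t,x,DV)+\tfrac\e2\tr(aD^2V)=\partial_\tau\Theta(t,t,x).
\end{equation}
\end{proposition}

\begin{proof}
For a strategy $\pi$ in Model (D), the function $e^{\Theta/\e}$ solves a linear parabolic equation with bounded coefficients and Lipschitz leading part. Apply the interior $L^p$ estimates \cite{LSU} to this equation and to its differences in $\tau$. They show that $\tau\mapsto\Theta(\tau,\cdot,\cdot)$ is $C^{1,1}$ with values in $W^{1,2}_{p,\rm loc}([0,T)\times\R^d)$ for every finite $p$, and that
\begin{equation}\label{grad}
|D\Theta|+|\partial_\tau D\Theta|\le C_\e(T-t)^{-1/2}.
\end{equation}
All these bounds are independent of $\pi$.

(1) Use backward induction. In Model (M), the one-step law is continuous in $u$ in total variation, so each minimum is attained. In Model (D), the substitution $e^{\Theta/\e}$ turns \eqref{gridhjb} into a semilinear equation with a globally Lipschitz nonlinearity. Its terminal value at $\tau+\delta$ is given by the strategy already constructed, and is bounded and continuous. It has a classical solution \cite{LSU}, and a Borel selection of minimizers is optimal by It\^o's formula.

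(2) The minimizer $\psi(t,x,p)$ is continuous. Given a continuous vector field $q$ on $[0,T)\times\R^d$, use the strategy $\psi(t,x,q(t,x))$ and map $q$ to $D\Theta(t,t,x)$. By the estimates above and uniqueness for the linear equation, this map is continuous and has relatively compact range for locally uniform convergence. The Schauder--Tychonoff theorem gives a fixed point.

(3) Let $t\le r\le t+h$. By \eqref{ehjb} and \eqref{grad}, the action $\pi(r,y)$ minimizes $H_t(r,y,\cdot,D\Theta(t,r,y))$ up to an error $C_\e h(T-r)^{-1/2}$. The It\^o--Krylov formula for $e^{\Theta(t,r,X_r)/\e}$ on $[t,t+h]$ then gives the bound on $G^\pi$. Next, $V=\Theta(0,t,x)+\int_0^t\partial_\tau\Theta\,d\tau$ lies in $W^{1,2}_{p,\rm loc}$ and satisfies \eqref{diag} almost everywhere. Both $DV$ and the right-hand side are locally H\"older continuous, so Schauder theory gives $V\in C^{1,2}$.
\end{proof}

\subsection{Deviations over Several Steps}

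The bound in Proposition \ref{exist}(3) is not uniform in $\e$, and step-optimality concerns intervals that shrink to points. We need a bound for longer deviations. Summing one-step comparisons is a familiar device \cite{Yong,HP,LMW2}. Combined with \eqref{cvx}, it gives a bound that uses no regularity in $x$.

\begin{lemma}\label{multi}
Fix a model, a strategy $\pi$, and a control $u$ started at $(t,x)$. Put $\tau_j=t+j\delta$, and suppose that $G^\pi(\tau_j,\cdot,\delta)\le\eta\delta$ for $0\le j<k$. Define
\[
F_j(\tau)=J(\tau,t,x;u\oplus_{\tau_j}\pi),\qquad
\zeta_j=\frac{F_j(\tau_j)-F_j(\tau_{j-1})}\delta,\qquad
\bar\zeta_k=\frac1k\sum_{j=1}^k\zeta_j .
\]
Then $|\zeta_j|\le K$, and
\begin{align}
F_k(\tau_k)-F_0(t)&\ge k\delta(\bar\zeta_k-\eta),\label{multi1}\\
F_0(t)-F_k(t)&\le k\delta(\zeta_k-\bar\zeta_k+\eta).\label{multi2}
\end{align}
\end{lemma}

\begin{proof}
Conditionally on the noise up to $\tau_j$, following $u$ for one more step is an admissible deviation at $(\tau_j,X_{\tau_j})$. The tower property of $\cE$ therefore gives $F_{j+1}(\tau_j)\ge F_j(\tau_j)-\eta\delta$. Equivalently,
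\[
F_{j+1}(\tau_{j+1})-F_j(\tau_j)\ge\delta(\zeta_{j+1}-\eta).
\]
Summing proves \eqref{multi1}. By \eqref{cvx}, $|\zeta_j|\le K$ and $F_k(t)\ge F_k(\tau_k)-k\delta\zeta_k$. This proves \eqref{multi2}.
\end{proof}

\section{The Convergence of Equilibria}\label{sec:con}

Fix a scheme and strategies $\pi_n$, and write $\Theta_n=J(\cdot\,;\pi_n)$. The first two subsections do not use any equilibrium property.

\subsection{Compactness}

Coercive Hamilton--Jacobi equations are known to have continuity estimates that do not depend on the regularity of their coefficients \cite{CC}. The following lemma is a soft version of this principle. For $\omega=(\gamma,\mu,\beta)$, define its past and future at time $s$ by
\[
\rho_s\omega=(\gamma_{\cdot\wedge s},1_{[0,s]}\mu,\beta_{\cdot\wedge s}),\qquad
\theta_s\omega=(\gamma_{\cdot\vee s},1_{[s,T]}\mu,\beta_{\cdot\vee s}-\beta_s).
\]
Both are jointly continuous in $(s,\omega)$, and together they determine $\omega$.

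\begin{lemma}\label{equi}
Let $\Phi\in C_b(\Omega)$, and let $v_n(t,x)=\cE_{t,x}[\Phi]$ under $\pi_n$. A subsequence of $(v_n)$ converges locally uniformly on $[0,T]\times\R^d$ to a continuous function.
\end{lemma}

\begin{proof}
We first claim that, for $x$ in a bounded set, there is a modulus $m$ such that
\begin{equation}\label{almost}
\limsup_n\big|v_n(t_n,x_n)-\cE_{t_n,x_n}[v_n(r_n,X_{r_n})]\big|\le m(r-t)
\end{equation}
whenever $(t_n,x_n)\to(t,x)$ and $r_n\to r>t$. By the Markov property, the second term is $\cE_{t_n,x_n}[\Phi\circ\theta_{r_n}]$. Along a subsequence with rate function $I$, the two terms tend to $\max(\Phi\circ\theta_t-I)$ and $\max(\Phi\circ\theta_r-I)$. Both maxima are attained where $I\le2\|\Phi\|_\infty$. By Lemma \ref{paths} these points lie in a fixed compact set, on which $\Phi(\theta_s\omega)$ is uniformly continuous in $(s,\omega)$. This proves \eqref{almost}.

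By compactness of $\Gamma$-convergence \cite[Theorem 8.5]{DM}, we can pass to a subsequence and find a bounded upper semicontinuous $v$ with two properties. First, $\limsup v_n(t_n,x_n)\le v(t,x)$ whenever $(t_n,x_n)\to(t,x)$. Second, each $(t,x)$ has a recovery sequence, along which $v_n(t_n,x_n)\to v(t,x)$. It suffices to show that every sequence is a recovery sequence. For $t=T$ this is clear, because there is only one trajectory from $(T,x)$.

Let $t<T$. Apply \eqref{almost} to a recovery sequence, with $r=t+h$. Theorem \ref{ldp}(3), Lemma \ref{paths} and \eqref{energy} give a point $y_h$ such that
\[
v(t,x)\le v(t+h,y_h)-\frac{|y_h-x|^2}{Ch}+Ch+m(h).
\]
As $v$ is bounded, $y_h\to x$ when $h\to0$. Upper semicontinuity then forces $|y_h-x|^2/h\to0$ and $v(t+h,y_h)\to v(t,x)$.

Now let $(t_n,x_n)\to(t,x)$ be arbitrary. Compare it with a recovery sequence for $(t+h,y_h)$, using Lemma \ref{harnack} and \eqref{almost} with $r=t+2h$. We get
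\[
v(t+h,y_h)\le\liminf_nv_n(t_n,x_n)+C\big(|y_h-x|^2/h+h\big)+2m(2h).
\]
Letting $h\to0$ finishes the proof.
\end{proof}

\begin{theorem}\label{compact}
Under {\rm(A)} and {\rm(B)}, there are a subsequence and a generalized strategy $R$ with the following properties.

{\rm(1)} Whenever $(t_n,x_n)\to(t,x)$, the paths generated by $\pi_n$ satisfy an LDP. The rate function is $I_{t,x}=\frac12\|w\|_{t,T}^2+R_{t,T}(x;\mu,w)$ on trajectories from $(t,x)$, and is infinite elsewhere.

{\rm(2)} $\Theta_n$ converges locally uniformly to the cost $\Theta$ of $R$. This function is bounded and continuous, and it is convex and $K$-Lipschitz in $\tau$.

{\rm(3)} For $t<s$ and all $\tau,x,y$,
\begin{align}
\Theta(\tau,t,x)&=\max_{\mu,w}\big\{P_{\tau,t,s}(x;\mu,w)-\tfrac12\|w\|^2_{t,s}-R_{t,s}(x;\mu,w)\big\},\label{dpp}\\
\Theta(\tau,s,y)&\le\Theta(\tau,t,x)+C\Big(\frac{|x-y|^2}{s-t}+s-t\Big).\label{lower}
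\end{align}
\end{theorem}

\begin{proof}
Put $\Phi_{k,\omega}=-k\,(1\wedge\dist(\cdot,\omega))$. By a diagonal argument, the conclusion of Lemma \ref{equi} holds along one subsequence for all $k\in\mathbb N$ and all $\omega$ in a countable dense set. For a rate function $I$, the number $\max(\Phi_{k,\omega}-I)$ is continuous in $\omega$ and tends to $-I(\omega)$ as $k\to\infty$. Hence all subsequential rate functions obtained from starting points converging to $(t,x)$ coincide. Call the common function $I_{t,x}$. By exponential tightness, the LDP holds along the whole chosen subsequence.

Let $I^s_{t,x}$ be the contraction of $I_{t,x}$ under $\rho_s$. For $\Phi,\Psi\in C_b(\Omega)$ and $t_n\le s_n\to s$, the Markov property reads
\[
\cE_{t_n,x_n}[\Phi\circ\rho_{s_n}+\Psi\circ\theta_{s_n}]=\cE_{t_n,x_n}\big[\Phi\circ\rho_{s_n}+\cE_{s_n,X_{s_n}}[\Psi]\big].
\]
We have $\cE_{s_n,y_n}[\Psi]\to\max(\Psi-I_{s,y})$ whenever $y_n\to y$, so Theorem \ref{ldp}(3) applies to both sides. In the limit identity take $\Phi=\Phi_{k,\rho_s\omega}$ and $\Psi=\Phi_{k',\theta_s\omega}$. Let $k\to\infty$ and then $k'\to\infty$. This gives
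\[
I_{t,x}(\omega)=I^s_{t,x}(\rho_s\omega)+I_{s,\gamma_s}(\theta_s\omega).
\]
Define $R_{t,s}=I^s_{t,x}-\frac12\|w\|_{t,s}^2$. Minimizing the last identity over the path after time $r$ gives the additivity in \eqref{R}. Lemma \ref{paths} gives the normalization. This proves (1).

Part (2) follows from Theorem \ref{ldp}(3) and \eqref{cvx}. Additivity gives \eqref{dpp}, and the maximum is attained because level sets are compact. For \eqref{lower}, apply Lemma \ref{harnack} with $\psi_n=\Theta_n(\tau,r_n,\cdot)$. The running cost contributes at most $C(r-t)$, and we let $r\downarrow s$. The case $s=T$ follows by continuity.
\end{proof}

From now on we work along this subsequence.

\subsection{First-order Regularity on the Diagonal}

For $0<t<T$, let $z^-(t,x)\le z^+(t,x)$ be the one-sided derivatives of $\Theta(\cdot,t,x)$ at $\tau=t$. They are Borel functions bounded by $K$. We will use an elementary fact about slopes.

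\smallskip
\textbf{(S)} Suppose convex functions converge pointwise to $\Theta(\cdot,t,x)$. Then their difference quotients over intervals shrinking to $t$ have all their limit points in $[z^-(t,x),z^+(t,x)]$.

\smallskip
Call $(t,x)$ \emph{regular} if $0<t<T$ and $\Theta$ is differentiable at $(t,t,x)$ as a function of all its variables.

\begin{theorem}\label{regular}
Under {\rm(A)} and {\rm(B)}, Lebesgue almost every $(t,x)$ is regular.
\end{theorem}

\begin{proof}
\emph{Step 1: differentiability of $V$.} By \eqref{lower} and the Lipschitz bound in $\tau$, we have $V(s,y)\le V(t,x)+C(s-t)$ whenever $|y-x|\le s-t$. In a basis chosen inside this cone, $Ct-V$ is nondecreasing in each coordinate. A function with this property is differentiable almost everywhere \cite{ChC}; see \cite{CPT} for related results on coercive equations.

Fix $(t,x)$, with $0<t<T$, at which $V$ is differentiable and $z^-$ is approximately continuous. Almost every point has these properties. We will show that $z^+(t,x)=z^-(t,x)$. Constants may now depend on $(t,x)$.

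\emph{Step 2: following a worst-case path.} Let $s=t+h$. Choose a maximizer $(\mu,w)$ in \eqref{dpp} for $\tau=s$, and put $y=\gamma_s$. By \eqref{energy},
\[
V(t,x)-Kh\le\Theta(s,t,x)\le V(s,y)-\frac{|y-x|^2}{Ch}+Ch .
\]
Since $V$ is bounded and differentiable at $(t,x)$, we also have $V(s,y)\le V(t,x)+C(h+|y-x|)$. Hence $|y-x|\le C_1h$.

Use the same pair $(\mu,w)$ as a competitor in \eqref{dpp} for $\tau=t$, and subtract. The terms $\|w\|^2$ and $R$ cancel, which leaves
\begin{equation}\label{corner}
hz^+(t,x)\le\Theta(s,t,x)-\Theta(t,t,x)\le V(s,y)-\Theta(t,s,y)+Ch^2 .
\end{equation}

\emph{Step 3: moving the endpoint to a typical point.} Fix $\kappa\in(0,1)$. The set
\[
\{(s',y'):\kappa h\le s'-s\le2\kappa h,\ |y'-y|\le\kappa h\}
\]
occupies a fixed fraction of the ball of radius $(C_1+4)h$ around $(t,x)$. For small $h$ it therefore contains a point with $z^-(s',y')\le z^-(t,x)+\kappa$. We use \eqref{lower}, then convexity in $\tau$, then differentiability of $V$ at $(t,x)$:
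\begin{align*}
\Theta(t,s,y)&\ge\Theta(t,s',y')-C\kappa h\\
&\ge V(s',y')-(s'-t)z^-(s',y')-C\kappa h\\
&\ge V(s,y)-hz^-(t,x)-C'\kappa h-o(h).
\end{align*}
Together with \eqref{corner}, this gives $z^+(t,x)\le z^-(t,x)+C'\kappa$. As $\kappa$ is arbitrary, the two derivatives have a common value $z$.

Finally, (S) gives $\Theta(\tau,s,y)=V(s,y)+(z+o(1))(\tau-s)$ as $(\tau,s,y)\to(t,t,x)$. So $(t,x)$ is regular.
\end{proof}

\subsection{The Equilibrium Property of the Limit}

Let $M$ bound all the functions $|P_{\tau,t,s}|$. Only disturbances with $\frac12\|w\|^2\le2M$ matter in the suprema below. We first show that every deviation in the limit problem can be imitated before the limit.

\begin{lemma}\label{imitate}
Let $(t_n,x_n)\to(t,x)$ with $t<T$, let $\alpha$ be a deviation, and let $\kappa>0$. There are controls $u_n$ such that, whenever $h_n\to h\in[0,T-t]$,
\[
\limsup_nJ(t_n,t_n,x_n;u_n\oplus_{t_n+h_n}\pi_n)\le J^\alpha(t,x,h)+\kappa .
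\]
\end{lemma}

\begin{proof}
Divide $[t,T]$ into intervals of length $\Delta$. For a continuous path $\beta$, define a step function $\hat w(\beta)$ as follows. On each interval take the difference quotient of $\beta$, and round each coordinate towards zero into the finite set $\Delta\mathbb Z\cap[-1/\Delta,1/\Delta]$. Let
\[
u(\beta)_r=\alpha[\hat w(\beta)]_{r-\Delta}\quad(r\ge t+\Delta),
\]
with a fixed action before $t+\Delta$. On each interval, $u(\beta)$ is one of finitely many functions, selected by the values of $\beta$ up to the start of that interval. In Model (D) take $u_n=u(B_{\cdot\vee t_n}-B_{t_n})$. In Model (M), also replace each of these finitely many functions by grid step functions that converge to it in measure. Use the fixed action on grid cells that straddle two intervals.

The cost in the statement equals
\[
\cE\Big[\int_{t_n}^{t_n+h_n}f_{t_n}\,dr+\Theta_n(t_n,t_n+h_n,X_{t_n+h_n})\Big]
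\]
under $u_n$. Along a subsequence with rate function $I$, it tends to $P_{t,t,t+h}(x;\mu,w)-I(\mu,w)$ for some pair with $\frac12\|w\|^2_{t,T}\le I(\mu,w)\le2M$.

This pair is a limit of points in the supports. Hence $\mu$ is the delayed control $\alpha[\hat w]_{\cdot-\Delta}$, where $\hat w=\hat w(\beta)$ for paths $\beta$ arbitrarily close to $\int w$. Jensen's inequality and the rounding rule give $\|\hat w\|_{t,T}\le\|w\|_{t,T}$. The interval averages of $w$ are $O(\Delta^{-1/2})$, so for small $\Delta$ they differ from $\hat w$ by at most $\sqrt d\,\Delta$.

The weak distance between $(\mu,w)$ and $(\alpha[\hat w],\hat w)$ therefore tends to zero with $\Delta$, uniformly over all such pairs. The function $P_{t,t,t+h}(x;\mu,w)$ is uniformly continuous in $(h,\mu,w)$ on the compact set where $\frac12\|w\|_{t,T}^2\le2M$. For small $\Delta$, chosen independently of $h$, the limit is thus at most
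\[
P_{t,t,t+h}(x;\alpha[\hat w],\hat w)-\tfrac12\|\hat w\|^2_{t,T}+\kappa\le J^\alpha(t,x,h)+\kappa.\qedhere
\]
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
Assume {\rm(A)} and {\rm(B)}. Let $(\pi_n)$ be an equilibrium sequence, and let $R$ and $\Theta$ be given by Theorem \ref{compact}.

{\rm(1)} For all $0<t<T$ and $x\in\R^d$,
\[
\limsup_{h\downarrow0}G(t,x,h)/h\le z^+(t,x)-z^-(t,x).
\]

{\rm(2)} Let $\varphi\in C^1$ and $0<t<T$. If $V-\varphi$ has a local maximum at $(t,x)$, then $\partial_t\varphi+\cH(t,x,D\varphi)\ge z^-$ there. If it has a local minimum, then $\partial_t\varphi+\cH(t,x,D\varphi)\le z^+$ there.

{\rm(3)} At every regular point, and hence almost everywhere, $R$ is an equilibrium and
\begin{equation}\label{isaacs}
\partial_t\Theta(\tau,t,x)\big|_{\tau=t}+\cH\big(t,x,D\Theta(t,t,x)\big)=0 .
\end{equation}
\end{theorem}

\begin{proof}
Choose $(t_n,x_n)\to(t,x)$ with $t_n$ on the grid, and write $z^\pm=z^\pm(t,x)$. For any controls $u_n$ and times $t_n\le s_n\to t$, Lemma \ref{paths} and the convergence of $\Theta_n$ give
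\[
J(\tau,t_n,x_n;u_n\oplus_{s_n}\pi_n)\to\Theta(\tau,t,x)\quad\text{for every }\tau .
\]
Apply (S) and argue by contradiction. For each $\kappa>0$ we find $h_0$ and $n_0$ such that the slopes in Lemma \ref{multi} satisfy
\begin{equation}\label{slopes}
z^--\kappa\le\zeta_j\le z^++\kappa\qquad\text{for all }n\ge n_0,\text{ all controls, and }j\delta_n\le h_0 .
\end{equation}

(1) By \eqref{multi2} and \eqref{slopes},
\begin{equation}\label{gn}
G^{\pi_n}(t_n,x_n,k\delta_n)\le k\delta_n(z^+-z^-+2\kappa+\eta_n)\qquad(n\ge n_0,\ k\delta_n\le h_0).
\end{equation}
Let $k_n\delta_n\to h<h_0$. Lemma \ref{imitate} gives $G(t,x,h)\le\liminf G^{\pi_n}(t_n,x_n,k_n\delta_n)$. Hence $G(t,x,h)\le h(z^+-z^-+2\kappa)$.

(2) Consider a local maximum, and put $s=t+h$ with $h<h_0$. Pass to the limit in \eqref{multi1} for a constant control $u$. By \eqref{slopes},
\[
h(z^--\kappa)\le\max_w\big\{P_{s,t,s}(x;u,w)-\tfrac12\|w\|^2_{t,s}\big\}-V(t,x).
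\]
A maximizing path stays within $C\sqrt h$ of $x$. For small $h$, the increment of $V$ along it is at most that of $\varphi$. Since $D\varphi\cdot\sigma w-\frac12|w|^2\le\frac12|\sigma^\top D\varphi|^2$, the right-hand side is at most
\[
\int_t^s\big[\partial_t\varphi+H_s(\cdot,\cdot,u,D\varphi)\big](r,\gamma_r)\,dr .
\]
Divide by $h$, let $h\to0$ and $\kappa\to0$, and minimize over $u$.

At a local minimum, take the constant disturbance $w=\sigma^\top D\varphi(t,x)$. By \eqref{R} there is $\mu$ with $R_{t,s}(x;\mu,w)=0$. Then \eqref{dpp} with $\tau=s$ gives
\[
hz^++o(h)=\Theta(s,t,x)-V(t,x)\ge h\big[\partial_t\varphi+\cH(\cdot,\cdot,D\varphi)\big](t,x)-o(h).
\]

(3) At a regular point $z^+=z^-=\partial_\tau\Theta$, so (1) gives the equilibrium property. Also $V$ is differentiable there, so it can be touched from above and from below by $C^1$ functions. By (2), $\partial_tV+\cH(t,x,DV)=\partial_\tau\Theta$. The chain rule turns this into \eqref{isaacs}.
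\end{proof}

\begin{corollary}\label{uniform}
Assume {\rm(A)} and {\rm(B)}, and let $Q\subset(0,T)\times\R^d$ be compact. Then
\[
\lim_{h\downarrow0}\ \sup_{0<\e\le1}\ \sup_{\pi}\ \frac1h\int_QG^\pi(t,x,h)\,dx\,dt=0,
\]
where $\pi$ ranges over the $\e$-equilibria, and an empty supremum is zero.
\end{corollary}

\begin{proof}
The integrand is a supremum of continuous functions of $(t,x)$, so it is measurable. Take $h_n\to0$ and $\e_n$-equilibria $\pi_n$. If $\e_n$ stays away from zero, use Proposition \ref{exist}(3). Otherwise pass to a subsequence along which $\e_n\to0$ and Theorem \ref{compact} holds.

Choose $\delta_n$ dividing $h_n$, so small that $\eta_n:=C_{\e_n}\delta_n^{1/2}\to0$. By Proposition \ref{exist}(3), Lemma \ref{multi} applies with this step from every starting time. The proof of \eqref{gn} then shows that $G^{\pi_n}(t,x,h_n)/h_n\to0$ at every regular point. By \eqref{multi2} these quotients are at most $2K+\eta_n$. Theorem \ref{regular} and dominated convergence finish the proof.
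\end{proof}

\subsection{Convex Hamiltonians}

When $\cH$ is convex in $p$, one deviation is almost optimal for all lengths $h$ at once. This removes the exceptional set.

\begin{theorem}\label{convex}
In the setting of Theorem \ref{main}, suppose that $\cH(t,x,\cdot)$ is convex for all $(t,x)$. Then $R$ is an equilibrium at every point of $[0,T)\times\R^d$.
\end{theorem}

\begin{proof}
Fix $(t,x)$. Define
\begin{gather*}
\cL(r,y,c)=\min_p\big[\cH(r,y,p)-c\cdot p\big]=\min_u\big[f_r(r,y,u)-\tfrac12|\sigma(r,y)^{-1}(c-b(r,y,u))|^2\big],\\
S(h)=\sup_\gamma\Big\{\int_t^{t+h}\cL(r,\gamma_r,\dot\gamma_r)\,dr+\Theta(t,t+h,\gamma_{t+h})\Big\}.
\end{gather*}
The supremum is over $H^1$ paths with $\gamma_t=x$. The function $S$ is lower semicontinuous, and $S(0)=V(t,x)$.

\emph{Step 1.} We show that, for every deviation $\alpha$ and $0\le h\le h'$,
\begin{equation}\label{track}
J^\alpha(t,x,h)\ge S(h)-Ch^2,\qquad S(h')\le S(h)+Ch'^2 .
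\end{equation}
Fix $\gamma$ and $\Delta>0$. Define $w$ and $\mu=\alpha[w]$ on successive intervals of length $\Delta$. Put $w=0$ on the first interval, and
\[
w_{r+\Delta}=\tilde w_r:=\sigma(r,\gamma_r)^{-1}\big(\dot\gamma_r-b(r,\gamma_r,\mu_r)\big).
\]
Then $\gamma$ is the path driven by $(\mu,\tilde w)$, and $\|w\|_{t,t+h}\le\|\tilde w\|_{t,t+h}$. As $\Delta\to0$, the functions $\tilde w$ stay bounded in $L^2$ and $w-\tilde w$ tends weakly to zero. So the path driven by $(\mu,w)$ tends uniformly to $\gamma$. Moreover
\[
f_r(r,\gamma_r,\mu_r)-\tfrac12|\tilde w_r|^2\ge\cL(r,\gamma_r,\dot\gamma_r).
\]
By Jensen's inequality this also holds for relaxed $\mu$. Since $|f_t-f_r|\le Ch$, the first bound in \eqref{track} follows.

For the second bound, repeat the construction on $[t+h,t+h']$. This time use \eqref{R} to choose $\mu$ with $R=0$ on each successive interval. Then \eqref{dpp} gives
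\[
\Theta(t,t+h,\gamma_{t+h})\ge\int_{t+h}^{t+h'}\cL(r,\gamma_r,\dot\gamma_r)\,dr+\Theta(t,t+h',\gamma_{t+h'})-Ch'^2,
\]
and the bound follows.

\emph{Step 2.} We show that, for every $\kappa>0$, a single deviation $\alpha$ satisfies
\begin{equation}\label{universal}
J^\alpha(t,x,h)\le S(h)+Ch^2+\kappa\qquad\text{for all }h .
\end{equation}
Given $(r,y,w)$, define $p$ by $\sigma(r,y)^\top p=w$. Let $u=\psi(r,y,w)$ be a Borel choice of minimizer of $H_r(r,y,\cdot,p)$. The smooth function $H_r(r,y,u,\cdot)$ touches the convex function $\cH(r,y,\cdot)$ from above at $p$. Its gradient $b+\sigma w$ is therefore a subgradient of $\cH$ at $p$. Hence
\begin{equation}\label{fenchel}
\cL\big(r,y,b(r,y,u)+\sigma(r,y)w\big)=f_r(r,y,u)-\tfrac12|w|^2 .
\end{equation}
Set $\alpha[w]_r=\psi(r,y_r,w_r)$, where $y_r$ is the state at the last time in $t+\Delta\mathbb Z$. For the relevant disturbances, $|y_r-\gamma_r|\le C\sqrt\Delta$. With $u$ and $w$ fixed, both sides of \eqref{fenchel} are Lipschitz in $y$ with constant $C(1+|w|)$. So \eqref{fenchel} holds along $\gamma$ up to an integrated error $C\sqrt\Delta$. This proves \eqref{universal}.

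\emph{Step 3.} In Lemma \ref{multi} we have $\zeta_k-\bar\zeta_k=(k-1)(\bar\zeta_k-\bar\zeta_{k-1})$. Thus, for $2\le k_1\le k_2$, inequality \eqref{multi2} telescopes to
\[
\sum_{k=k_1}^{k_2}\frac{F_0(t)-F_k(t)}{\delta k(k-1)}\le2K+\eta\sum_{k=k_1}^{k_2}\frac1{k-1}.
\]
Apply this at grid points $(t_n,x_n)\to(t,x)$, with $k_i\delta_n\to h_i>0$, to the controls that Lemma \ref{imitate} associates with the deviation in \eqref{universal}. Put $A(h)=V(t,x)-S(h)$. Fatou's lemma, followed by $\kappa\to0$, gives
\[
\int_{h_1}^{h_2}\frac{A(h)}{h^2}\,dh\le2K+CT\qquad(0<h_1<h_2<T-t).
\]
By \eqref{track}, $A(h)\ge-Ch^2$. So $A(h)/h^2$ is integrable near zero. Again by \eqref{track}, $A(r)\ge A(h)-4Ch^2$ for $h\le r\le2h$. Therefore
\[
\frac{A(h)-4Ch^2}{2h}\le\int_h^{2h}\frac{A(r)}{r^2}\,dr\longrightarrow0\qquad(h\downarrow0).
\]
The first bound in \eqref{track} gives $G(t,x,h)\le A(h)+Ch^2$, and the theorem follows.
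\end{proof}

\subsection{Convergence of the Strategies}

Let $E$ be the Borel set of regular points $(t,x)$ at which $\cH(t,x,\cdot)$ is strictly convex or strictly concave on some ball around $DV(t,x)$.

\begin{theorem}\label{strategies}
In the setting of Theorem \ref{main}, suppose that the scheme is of type {\rm(D)} and that the $\pi_n$ are $\e_n$-equilibria or grid equilibria. Then
\[
\dist\Big(\pi_n(t,x),\ \argmin_{u\in\BU}H_t\big(t,x,u,DV(t,x)\big)\Big)\to0\quad\text{locally in measure on }E .
\]
\end{theorem}

\begin{proof}
Put $\tau_n(t)=t$ for an $\e_n$-equilibrium. For a grid equilibrium, let $\tau_n(t)$ be the last grid time. Let $p_n=D\Theta_n(\tau_n(t),t,x)$. The set of minimizers is upper semicontinuous, so it suffices to prove that $p_n\to DV$ locally in measure on $E$.

Let $\phi$ be a subsequential weak-$*$ limit of $1\wedge|p_n-DV|$. Let $(t_0,x_0)\in E$ be a Lebesgue point of $\phi$ at which $DV$ is approximately continuous. We show that $\phi(t_0,x_0)=0$.

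\emph{Step 1: rescaling.} Let $A(\tau,t,x)$ be the tangent affine function of $\Theta$ at $(t_0,t_0,x_0)$, and let $p_0=DV(t_0,x_0)$. For $r_k\downarrow0$, $|s|\le1$ and $|y|\le3$, set
\[
W_k(s,y)=r_k^{-1}(\Theta_n-A)(\tau_n(t),t,x),\qquad(t,x)=(t_0,x_0)+r_k(s,y).
\]
Choose $n=n_k$ so large that $W_k\to0$ uniformly, $\nu_k:=\e_n/r_k\to0$, and $\delta_n/r_k\to0$. We can also arrange that the mean of $1\wedge|DW_k|$ over $\{|s|,|y|\le1\}$ tends to $\phi(t_0,x_0)$.

Write $\hat\cH(\xi)=\cH(t_0,x_0,p_0+\xi)-\cH(t_0,x_0,p_0)$, and let $\sigma_k,a_k$ be the rescaled coefficients. By (S), \eqref{isaacs}, and \eqref{diag} or \eqref{gridhjb},
\begin{equation}\label{blow}
\partial_sW_k+\hat\cH(DW_k)+\tfrac{\nu_k}2\tr(a_kD^2W_k)=o(1)
\end{equation}
uniformly on the set where $|DW_k|\le1$. For grid equilibria, \eqref{blow} holds between grid times. By (S), each jump at a grid time has sup norm $o(\delta_n/r_k)$, so these norms add up to $o(1)$.

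Replacing $W_k$ by $-W_k$ and $\hat\cH(\xi)$ by $-\hat\cH(-\xi)$ if necessary, we may assume that $\hat\cH$ is strictly concave near zero. Choose $c\in\R^d$ and $\lambda\in(0,1)$ such that
\[
m(\xi):=c\cdot\xi-\hat\cH(\xi)>0\qquad\text{for }0<|\xi|\le\lambda .
\]

\emph{Step 2: a Lipschitz envelope.} For $|y|\le2$, define the sup-convolution
\[
W_k^*(s,y)=\max_{|y'-y|\le1}\big[W_k(s,y')-\lambda|y'-y|\big].
\]
For large $k$ every maximizer is interior. Between jump times, $W_k^*$ is locally Lipschitz and locally semiconvex in $y$. So at almost every point it is differentiable, and twice differentiable in $y$. Fix such a point and a maximizer $y'$.

If $y'=y$, then $W^*_k$ touches $W_k$ from above. Their first derivatives agree, $|DW_k|\le\lambda$, and $D^2W_k\le D^2W_k^*$.

If $y'\ne y$, the function $W_k(s,y')-\lambda|y'-y|-W_k^*(s,y)$ has a local maximum in $(s,y,y')$. So the first derivatives of $W_k$ at $(s,y')$ and of $W_k^*$ at $(s,y)$ agree, and $|DW_k^*|=\lambda$. Use the second-order condition in the directions formed by corresponding columns of $\sigma_k(s,y)$ and $\sigma_k(s,y')$. It gives
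\[
\tr(a_kD^2W_k)(s,y')-\tr(a_kD^2W_k^*)(s,y)\le\frac{\lambda|\sigma_k(s,y)-\sigma_k(s,y')|^2}{|y-y'|}\le C .
\]

In both cases \eqref{blow} yields
\[
m(DW_k^*)\le\partial_sW_k^*+c\cdot DW_k^*+\tfrac{\nu_k}2\tr(a_kD^2W_k^*)+o(1).
\]
Multiply by a nonnegative cutoff in $y$ and integrate. The singular part of $D^2W_k^*$ is nonnegative, so we may integrate by parts. The right-hand side then tends to zero, because $W_k^*\to0$, $|DW_k^*|\le\lambda$, the $a_k$ are uniformly Lipschitz, and the jumps add up to $o(1)$.

Hence $DW_k^*\to0$ in measure on $\{|s|,|y|\le1\}$. By the two cases above, $DW_k=DW_k^*$ almost everywhere on $\{|DW_k^*|<\lambda\}$. So $DW_k\to0$ in measure, and $\phi(t_0,x_0)=0$.
\end{proof}

If $\BU$ is finite, then $E$ contains every regular point at which the minimizing action $u$ is unique. Indeed, near $DV(t,x)$ the Hamiltonian then equals the strictly convex quadratic $H_t(t,x,u,\cdot)$.

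\section{Illustrative Examples}\label{sec:ex}

The first example is a continuous counterpart of the exponentially discounted model in \cite[Example 5.1]{Mei}.

\begin{example}
Let $\BU$ be the closed ball of radius $N$ in $\R^d$. Take $\sigma=\mathrm{Id}$, $b=b_0(x)+u$, and
\[
f_\tau=e^{-\rho(t-\tau)}\big(c_0(x)+\tfrac k2|u|^2\big),\qquad g_\tau=e^{-\rho(T-\tau)}g_0(x),
\]
where $k>0$ and $b_0,c_0,g_0$ are bounded and Lipschitz. Assumptions (A) and (B) hold, and
\[
\cH=c_0+b_0\cdot p+\begin{cases}\frac12(1-\frac1k)|p|^2,&|p|\le kN,\\[1mm]
\frac12|p|^2-N|p|+\frac k2N^2,&|p|>kN.\end{cases}
\]
The minimizer is unique, so $\e$-equilibria exist.

If $k>1$, then $\cH$ is strictly convex. Every limit is an equilibrium at every point. Along the subsequence, the strategies converge locally in measure to the projection of $-DV/k$ onto $\BU$.

If $k<1$, every limit is an equilibrium almost everywhere. The strategies converge locally in measure on $\{|DV|<kN\}$, where $\cH$ is strictly concave.
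\end{example}

In \cite{Mei}, the limit cost of a feedback $\pi$ is defined as $\limsup_{\e\to0}J(\cdot\,;\pi)$, and the equilibrium costs converge to the cost of the pointwise limit of the strategies. The second example shows that this fails for equilibrium sequences of diffusions. It is the reason for Definition \ref{deflim}.

\begin{example}\label{layer}
Let $d=1$, $T=2$, $\BU=[-1,1]$ and $\sigma=1$. With $q(x)=2\sqrt{1+x^2}$ and $\chi(\tau)=3(1-\tau)_+^2$, take
\[
b=u+q',\qquad f_\tau=u^2+uq'+\tfrac12q'^2+\chi(\tau)(1-u^2),\qquad g=2|x|-q .
\]
These data satisfy (A) and (B). The function $q$ serves only to make them bounded. Up to a source of size $O(\e)$, the function $\Theta+q$ solves the equation with terminal value $2|x|$ and Hamiltonian
\[
u^2+up+\tfrac12p^2+\chi(\tau)(1-u^2).
\]

For $\tau\ge1$, the function $2\e\log\cosh(x/\e)+2-t$ solves the corresponding Bellman equation, with minimizer $\pi^\e(x)=-\tanh(x/\e)$. Its terminal value is within $O(\e)$ of $2|x|$. So $\pi^\e$ is $O(\e)$-optimal for every decision maker in $[1,2]$. Choose grids containing the time $1$, with $\e_n/\delta_n\to0$. Use $\pi^{\e_n}$ on $[1,2]$ and backward induction on $[0,1)$. This is an equilibrium sequence with $\eta_n=O(\e_n/\delta_n)$. On $[1,2]$ it converges pointwise to $\pi(x)=-\operatorname{sgn}x$.

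Now take $\tau=0$. Under $\pi^\e$, the function $-\e\log\cosh(x/\e)+\frac52(2-t)$ is a solution whose terminal value is at most $2|x|$. Under $\pi$, the function $2\sqrt{x^2+\e}+(1+\sqrt\e)(2-t)$ is a supersolution. It\^o's formula gives
\[
\liminf_n\Theta_n(0,1,0)+q(0)\ge\tfrac52,\qquad\limsup_{\e\to0}J(0,1,0;\pi)+q(0)\le1 .
\]
The difference comes from the actions taken in the layer $|x|=O(\e)$. They disappear from the pointwise limit, but $R$ records them.
\end{example}

\section{Concluding Remarks}\label{sec:end}

Under Assumptions (A) and (B), the vanishing viscosity method extends to time-inconsistent risk-sensitive control in every dimension and on every finite horizon. The limit has the first-order regularity that is needed on the diagonal almost everywhere, without any regularity of the strategies. Under \eqref{scaling}, countable-state chains solved by backward induction approximate limits of the same kind.

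Several questions remain. We do not know whether different subsequences or schemes give the same limit. For non-convex $\cH$, we do not know whether the equilibrium condition can fail on the exceptional null set, which may contain trajectories of the system. There Theorem \ref{main}(1) only bounds the gain by the size of the corner. Off the diagonal we describe $\Theta$ by \eqref{dpp}, and we have not shown that it solves \eqref{ehjb} with $\e=0$ for an ordinary feedback. Finally, controlled or singular matrices $\sigma$ are not covered.

\end{document}
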